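# On the Optimal Convergence of Stochastic Multi-Objective Gradient Manipulation without Freezing the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient manipulation reweights the gradients of several objectives so that no objective is improved at the expense of another. Zhou et al. (2022) proved that, with stochastic gradients, averaging the weights gives an $O(n^{-1/2})$ Pareto gap on smooth convex problems. Their schedule asymptotically freezes the weights, and their theorem allows an individual objective to deteriorate by a constant. We first show that the natural alternative is slow: even with the exact MGDA weights, stochastic descent can have Pareto gap $\Omega(n^{-1/3})$ after $n$ samples. We then propose a method that adds a proximal correction to the averaged weights of an arbitrary manipulation rule. With one stochastic gradient per objective per step, its last iterate has expected gap $O(LD^2/n^2+\sigma D/\sqrt n)$, which is optimal in both terms. With any prescribed confidence, no objective ever exceeds its initial value by more than $O(\sigma D\log m/\sqrt n)$, and the order $n^{-1/2}$ of this increase cannot be improved. No bound on gradients or function values is used. The analysis also covers nonsmooth convex and smooth non-convex objectives.

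## 1 Introduction

A model shared by several tasks is trained on several losses, and their gradients often disagree. Multi-objective gradient manipulation (MOGM) methods, such as MGDA [1], PCGrad [2] and CAGrad [3], recompute the weights of the gradients at every step. Their purpose is to approach the Pareto set without giving up any single objective.

With stochastic gradients, the weights are correlated with the noise, and Zhou et al. [4] showed that these methods may then fail to converge. Their remedy, CR-MOGM, averages the weights exponentially. It attains rate $O(n^{-1/2})$ for the Pareto gap in the convex case and for the squared criticality measure in the non-convex case. However, the weights may move by only $O(k^{-3/2})$ at step $k$. The method therefore turns into a fixed scalarization, which does not protect individual objectives. Its bounds also involve the sizes of the gradients and losses, and they remain of order $n^{-1/2}$ when the noise vanishes.

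This paper shows that one method can have the optimal rate and protect every objective. Our contributions are as follows.

We first prove that removing the bias is not enough. Suppose the weights are uncorrelated with the current noise and avoid conflict with the true gradients. On a smooth convex problem with two objectives, the Pareto gap is then $\Omega(n^{-1/3})$ for every deterministic schedule of batch sizes and bounded step sizes (Theorem 1).

We next propose correlation-controlled MOGM (CC-MOGM). For every manipulation rule, its last iterate attains the optimal accelerated rate of single-objective stochastic optimization (Theorem 2). Along the whole trajectory, the increase of every objective is bounded at the statistical scale (Theorem 3). Corollary 1 combines these two statements and is our main result. To our knowledge, no earlier stochastic method has both guarantees, and none with adaptive weights has the accelerated rate.

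Finally, the same algorithm attains the optimal non-convex rate for every rule, without the bounded-gradient and bounded-loss assumptions of [4] (Theorem 4).

## 2 Preliminaries

### 2.1 Basic Concepts

We minimize $F=(f^1,\dots,f^m)^\top$, with $m\ge2$, over a closed convex set $\mathcal K\subseteq\mathbb R^d$. Let $\nabla F(x)$ be the $d\times m$ matrix of gradients, $S_m$ the probability simplex, and $\Pi_{\mathcal K}$ the Euclidean projection. We use the same two measures as [4].

**Definition 1 (Pareto gap and criticality).**
$$\mathrm{Gap}(x)=\sup_{z\in\mathcal K}\min_{\lambda\in S_m}\lambda^\top(F(x)-F(z)),\qquad \mathrm{Crit}(x)=\min_{\lambda\in S_m}\|\nabla F(x)\lambda\|.$$

The gap vanishes exactly at weakly Pareto optimal points. For convex objectives on a set of diameter $D$, it is at most $D\,\mathrm{Crit}(x)$.

### 2.2 Multi-Objective Gradient Manipulation

**Manipulation rules.** A rule maps the observed gradients to nonnegative weights $\hat\lambda_k$. MGDA, PCGrad and CAGrad have this form [4]. We normalize $\hat\lambda_k$ to lie in $S_m$ and assume nothing else about it.

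**CR-MOGM** [4] sets $\lambda_k=(1-\beta_k)\lambda_{k-1}+\beta_k\hat\lambda_k$, where $\beta_k$ is written $1-\alpha_k$ in that paper. It then takes a stochastic gradient step on $\lambda_k^\top F$.

**Convergence analysis.** The convex bound in [4, Theorem 2] contains a multiple of $\frac1n\sum_k k\|\lambda_{k+1}-\lambda_k\|_1$, and this term forces the weights to freeze. To see what is lost, take $f^1(x)=x$ and $f^2(x)=-(1+\epsilon)x$ on $[0,1]$, and start at the Pareto optimal point $0$. Descent with equal weights drifts to $1$ and raises $f^1$ by one. For small $\epsilon$, this happens arbitrarily late in the run.

## 3 General Framework with Stochastic Gradients

Let $\mathcal F_k$ be the history up to the end of step $k$. For a matrix $\Xi$, let $|\Xi|$ be its largest column norm, so that $\|\Xi a\|\le|\Xi|\,\|a\|_1$.

**Assumption 1.** At an $\mathcal F_{k-1}$-measurable point $y_k$, the oracle returns $G_k=\nabla F(y_k)+\Xi_k$, where $\mathbb E[\Xi_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[|\Xi_k|^2\mid\mathcal F_{k-1}]\le\sigma^2$.

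If each column has variance at most $\sigma_0^2$, as in [4], one may take $\sigma=\sqrt m\,\sigma_0$. If each noise column has norm at most $\sigma_0$, one may take $\sigma=\sigma_0$.

**Assumption 2.** The set $\mathcal K$ has diameter at most $D$. Each $f^i$ is convex, and its gradient (or a chosen subgradient) satisfies
$$0\le f^i(x)-f^i(y)-\langle\nabla f^i(y),x-y\rangle\le\tfrac L2\|x-y\|^2+M\|x-y\|\qquad(x,y\in\mathcal K).$$

This condition comes from Lan [5]. Smooth objectives have $M=0$, and objectives with subgradients bounded by $H$ satisfy it with $L=0$ and $M=2H$. We assume $L+M+\sigma>0$.

Unbounded domains are covered whenever every $\lambda^\top F$ has a minimizer within distance $D/2$ of $x_0$. The analysis in [4] likewise bounds the distance to the Pareto solutions. It suffices to intersect $\mathcal K$ with that ball, which leaves every $\min_{\mathcal K}\lambda^\top F$ unchanged.

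## 4 The Slow Convergence of Unbiased Gradient Manipulation

Instead of freezing the weights, one can try to estimate the weights that exact gradients would give. We examine the ideal version of this approach:
$$x_k=\Pi_{\mathcal K}(x_{k-1}-\eta_kG_k\lambda_k).\tag{1}$$
Here $G_k$ averages $b_k$ samples at $x_{k-1}$. The weight $\lambda_k\in S_m$ is chosen before the batch is drawn, possibly with full knowledge of $F$. We require only that it avoid conflict up to a small tolerance:
$$\min_i\big\langle\nabla f^i(x_{k-1}),\nabla F(x_{k-1})\lambda_k\big\rangle\ge-\frac1{100\sqrt n}.\tag{2}$$
For the exact MGDA weights, the left side is nonnegative.

**An illustrative example.** Let $\delta=n^{-1/6}/5$ and $h(s)=(\cos(s/\delta),\sin(s/\delta))$. On $\mathcal K=\{(s,w)\in\mathbb R\times\mathbb R^2:|s|\le1,\ \|w\|\le1\}$, define
$$q(s,w)=s^2+\frac{\delta^2}2\|w-h(s)\|^2,\qquad f^1=q+4s,\qquad f^2=q-4s.\tag{3}$$
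Start at the origin. Each sample adds one fresh $N(0,1)$ variable to the $s$-component of both gradients.

The objectives conflict in $s$, so condition (2) forces the weights to cancel the drift in that coordinate. Hence $s$ performs a random walk, and $h(s)$ rotates faster than $w$ can follow it.

**Theorem 1.** *Problem (3) satisfies Assumptions 1 and 2 with $L=4$, $M=0$, $\sigma=1$ and $D=3$. There is an absolute constant $c>0$ with the following property. For all deterministic $\eta_k\in(0,1]$ and $b_k\ge1$, every method (1) satisfying (2) has*
$$\mathbb E\,\mathrm{Gap}(x_k)\ge c\,n^{-1/3}\qquad\text{whenever }b_1+\dots+b_k\le n.$$

The proof is in Appendix A.

**Comparison with existing convergence results.** Liu and Vicente [6] obtain convex rates with growing batches, under a Lipschitz assumption on the weights that fails in general [4]. The convex bound for PSMGD [7] concerns $\lambda_k^\top(F(x_k)-F(x^*))$ for a fixed $x^*$. This quantity can be negative and does not control the gap.

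Most other stochastic analyses [8–13] concern criticality. Their best rates translate into a gap of order $n^{-1/4}$ in the number of samples, or $n^{-1/3}$ with variance reduction and stronger smoothness.

Accelerated multi-objective methods reach $O(n^{-2})$ with exact gradients [14, 15]. The inexact analysis in [16] requires errors with $\sum_kk\|\epsilon_k\|<\infty$, which excludes sampling noise at a fixed batch size.

Stochastic Tchebycheff scalarization [17] controls the worst objective at its output at rate $n^{-1/2}$, using loss values and bounds on gradients and losses. Finally, Lan's method [5] with fixed weights has the optimal gap, but it suffers the deterioration shown in Section 2.2.

## 5 Correlation-Controlled Stochastic Multi-Objective Gradient Manipulation

**Algorithmic insight.** In example (3), the weights never undo the harm caused by earlier noise. We let an objective gain weight whenever the sampled gradients indicate that it is being harmed, and carry that weight forward. A proximal term limits how strongly the weights react to a single sample. We use the shifted entropy
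$$V(\mu,\lambda)=\sum_{i=1}^m\Big(\mu^i+\frac1m\Big)\log\frac{\mu^i+1/m}{\lambda^i+1/m}.$$

> **Algorithm 1: Correlation-Controlled MOGM (CC-MOGM)**
>
> **Input:** $x_0=z_0\in\mathcal K$, $\lambda_0\in S_m$, and deterministic $\tau_k\in(0,1]$, $\eta_k>0$, $\rho_k\ge0$, $\beta_k\in[0,\frac12]$.
>
> **For** $k=1,2,\dots$
> 1. Sample $G_k$ at $y_k=(1-\tau_k)x_{k-1}+\tau_kz_{k-1}$.
> 2. Obtain $\hat\lambda_k\in S_m$ from any rule, and set $c_k=(1-\beta_k)\lambda_{k-1}+\beta_k\hat\lambda_k$.
> 3. Let $(z_k,\lambda_k)$ be a saddle point of
> $$\min_{z\in\mathcal K}\max_{\lambda\in S_m}\ \langle G_k\lambda,z-x_{k-1}\rangle+\frac{\|z-z_{k-1}\|^2}{2\eta_k}-\rho_kV(\lambda,c_k).$$
> 4. Set $x_k=(1-\tau_k)x_{k-1}+\tau_kz_k$.

The function in Step 3 is continuous, strongly convex in $z$ and concave in $\lambda$, so a saddle point exists. Finding it is a concave problem in $m$ variables, after which $z_k=\Pi_{\mathcal K}(z_{k-1}-\eta_kG_k\lambda_k)$. No loss values are needed.

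With $\tau_k=1$ and $\rho_k\to\infty$, the method reduces to projected CR-MOGM. With $\rho_k=0$ and no constraints, Step 3 is the inertial min-norm problem of Sonntag and Peitz [15]. With constant weights, the method is Lan's AC-SA [5]. Regularized min-norm weights appear in [18], entropic weight updates with momentum in [13], and the shifted entropy in online learning [19].

The main new step in the analysis is to measure optimality with the running average
$$\bar\lambda_0=\lambda_0,\qquad\bar\lambda_k=(1-\tau_k)\bar\lambda_{k-1}+\tau_k\lambda_k.$$
The error caused by changing the weights then becomes the regret of $\lambda_k$ against $\bar\lambda_{k-1}$. This comparator always moves toward $\lambda_k$, so its motion costs nothing, and the variation term of [4] disappears.

**Convergence analysis.** Call the parameters *admissible* if:

- $\tau_k=2/(k+1)$ and $L\tau_k\eta_k\le1/2$;
- $k/\eta_k$ is nondecreasing, while $\tau_k/\eta_k$ and $\tau_k\rho_k$ are nonincreasing;
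- $\rho_k>0$ if $\sigma>0$.

When $\sigma=0$, we read $\sigma^2/\rho_k$ as zero.

**Theorem 2 (Convex).** *Under Assumptions 1 and 2, for every rule, admissible parameters and $n\ge1$,*
$$\begin{aligned}\mathbb E\,\mathrm{Gap}(x_n)&\le\mathbb E\Big[\bar\lambda_n^\top F(x_n)-\min_{\mathcal K}\bar\lambda_n^\top F\Big]\\&\le\frac{D^2}{(n+1)\eta_n}+\frac{4\sigma D}{\sqrt n}+\frac2{n(n+1)}\sum_{k=1}^nk\Big[\eta_k(M+\sigma)^2+\frac{3\sigma^2D^2}{\rho_k}+(3\rho_k+2\sigma D)\beta_k\Big].\end{aligned}$$

**Theorem 3 (Common descent).** *In the same setting, fix $j\ge0$ and $p\in(0,1)$, and let $\theta_j=\sigma^2\sup_{k>j}\eta_k$. With probability at least $1-p$, simultaneously for all $l\ge j$ and all $i$,*
$$f^i(x_l)-f^i(x_j)\le\kappa_j+(\tau_{j+1}\rho_{j+1}+\theta_j)\log(m+1)+\frac{4\theta_j}p+\sum_{k>j}\tau_k\Big[\frac{2\eta_k(M+\sigma)^2}p+3\rho_k\beta_k\Big],$$
*where $\kappa_0=0$ and $\kappa_j=D^2/((j+1)\eta_j)$ for $j\ge1$.*

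One schedule makes both bounds small.

**Corollary 1.** *Under Assumptions 1 and 2, fix an integer $N\ge2$, put $N_k=\max\{k+1,N\}$, and choose*
$$\tau_k=\frac2{k+1},\qquad\frac1{\eta_k}=\tau_k\Big(2L+\frac{(M+\sigma)N_k^{3/2}}D\Big),\qquad\rho_k=\frac{\sigma D}{\tau_k\sqrt{N_k}},\qquad\beta_k\le\frac1{N_k}.$$
*Let $C_p=2\sigma\log(m+1)+19(M+\sigma)/p$. The following hold for every rule.*

*(a) For every $n\ge N-1$,*
$$\mathbb E\,\mathrm{Gap}(x_n)\le\frac{4LD^2}{n^2}+\frac{(3M+25\sigma)D}{\sqrt n}.$$

*(b) With probability at least $1-p$,*
$$f^i(x_l)\le f^i(x_0)+\frac{C_pD}{\sqrt N}\qquad\text{for all }l\ge0\text{ and all }i.$$

*(c) For each $j\ge N-1$, with probability at least $1-p$,*
$$f^i(x_l)\le f^i(x_j)+\frac{4LD^2}{j^2}+\frac{C_pD}{\sqrt j}\qquad\text{for all }l\ge j\text{ and all }i.$$

***Remark.*** Taking $N=2$ requires no knowledge of the horizon. Taking $N=n+1$ gives the guarantee in the abstract. Compared with [4, Theorem 2], part (a) holds at the last iterate, is accelerated, and allows nonsmooth losses. For smooth losses it involves no bound on gradients or function values, and $m$ enters only through $\sigma$.

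Part (a) is optimal up to a constant in high dimension. Indeed, identical objectives with identical noise reduce the problem to the single-objective case, where the matching lower bound is classical [5, 20]. The order of the increase in (b) is also unavoidable.

**Proposition 1.** *Let $C,\sigma,D>0$. Suppose an algorithm makes $n$ oracle calls and returns $x$ with $\mathbb E\,\mathrm{Gap}(x)\le C\sigma D/\sqrt n$ on every problem with two linear objectives on $[0,D]$ satisfying Assumption 1. Then on one such problem, started at $x_0=0$, an objective increases by at least $2C\sigma D/\sqrt n$ with probability at least $e^{-64C^2}/4$.*

The same algorithm handles non-convex objectives.

**Theorem 4 (Non-convex).** *Let $\mathcal K=\mathbb R^d$, let each $f^i$ be $L$-smooth with $L>0$, and let Assumption 1 hold. Suppose $\lambda_0^\top F(x_0)-\inf\lambda_0^\top F\le\Delta$, with $\Delta>0$. Choose $\tau_k=\tau\le1/2$, $\eta_k=\tau/(2L)$, $\rho_k=\sigma^2/L$ and $\beta_k\le\tau$. Then, for every rule,*
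$$\frac1n\sum_{k=1}^n\mathbb E\,\mathrm{Crit}(y_k)^2\le100\Big(\frac{L\Delta}{\tau n}+4\tau\sigma^2\Big).$$
*For $\tau=\min\{1/2,\sqrt{L\Delta/(n\sigma^2)}\}$, this is $O\big(L\Delta/n+\sigma\sqrt{L\Delta/n}\big)$.*

***Remark.*** This matches the single-objective lower bound [21]. The exponent is already known for particular MGDA variants, in some cases without bounded gradients [11, 12]. Relative to [4, Theorem 3], the gain is that arbitrary rules are covered without gradient or loss bounds, and with $\beta_k$ as large as order $n^{-1/2}$.

## 6 Conclusions

Frozen weights can sacrifice an objective, while exact conflict-avoiding weights can be slow under noise. A proximal correction to the averaged weights resolves both problems. It gives the optimal convex rate and keeps the increase of every objective at the statistical scale.

**Limitations.** Our descent guarantee concerns loss values. We do not claim that each step is close to the direction proposed by the rule, which the correction may override. The schedules use the problem constants, and Step 3 is assumed to be solved exactly. We do not claim that the dependence on $m$ or $p$ in Corollary 1(b, c) is optimal. We report no experiments.

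# Supplementary Materials

Appendix A proves the two lower bounds. Appendix B proves the guarantees for Algorithm 1.

## A Missing Proofs for the Lower Bounds

### A.1 Proof of Theorem 1

**The instance.** We have $\|h\|=1$, $\|h'\|=1/\delta$ and $h''=-h/\delta^2$. Therefore, on $\mathcal K$,
$$\partial_s^2q=2+\langle w,h\rangle\in[1,3],\qquad\|\partial_s\nabla_wq\|=\delta,\qquad\nabla_w^2q=\delta^2I.$$
The Hessian form in a direction $(a,b)$ lies between $(|a|-\delta\|b\|)^2$ and $4a^2+2\delta^2\|b\|^2$. Both objectives are thus convex and $4$-smooth. The diameter of $\mathcal K$ is $\sqrt8<3$. Comparing $(s,w)$ with $(s,h(s))$ gives
$$\mathrm{Gap}(s,w)\ge\tfrac{\delta^2}2\|w-h(s)\|^2.\tag{4}$$

**The dynamics.** Since $|\partial_sq|\le3$, we have $\partial_sf^1\ge1$ and $\partial_sf^2\le-1$. The two objectives have the same $w$-gradient, of norm at most $2\delta^2$.

Let $g_t$ be the $s$-component of $\nabla F(x_{t-1})\lambda_t$. Apply (2) to the objective whose $s$-derivative has sign opposite to $g_t$. This gives
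$$|g_t|\le4\delta^4+\frac1{100\sqrt n}\le\frac1{50\sqrt n}.$$
With $\nu_t=\eta_t/\sqrt{b_t}$ and independent standard Gaussians $Z_t$, the iteration is
$$s_t=\Pi_{[-1,1]}(s_{t-1}-\eta_tg_t+\nu_tZ_t),\qquad w_t=(1-\eta_t\delta^2)w_{t-1}+\eta_t\delta^2h(s_{t-1}).$$

Fix $k$ with $b_1+\dots+b_k\le n$. If $I\subseteq\{1,\dots,k\}$ satisfies $\sum_I\nu_t^2\le\delta^2$, then Cauchy–Schwarz gives $\sum_I\eta_t\le\delta\sqrt n$. Consequently,
$$\sum_I\|w_t-w_{t-1}\|\le2\delta^3\sqrt n\le0.02,\qquad\sum_I\eta_t|g_t|\le0.02\,\delta.\tag{5}$$
If $I=\{1,\dots,k\}$ qualifies, then $\|w_k\|\le0.02$, and (4) proves the claim.

**The last random displacement.** Otherwise, let $j$ be the largest index with $\sum_{t=j}^k\nu_t^2>\delta^2$. Then (5) applies to $I=\{j+1,\dots,k\}$. Also $\eta_j|g_j|\le0.1\delta$, so $\sum_{t=j}^k\eta_t|g_t|\le0.12\delta$.

On an enlarged probability space, split $\nu_jZ_j=Z+Z'$ into independent centered Gaussians with $\operatorname{Var}Z'=\delta^2-\sum_I\nu_t^2$. Realize $Z',\nu_{j+1}Z_{j+1},\dots,\nu_kZ_k$ as consecutive increments of $\delta B$. Here $B$ is a standard Brownian motion on $[0,1]$, independent of $(s_{j-1},w_j,Z)$. This is possible because $w_j$ does not depend on the noise of step $j$.

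Put $\tilde s=s_{j-1}+Z$. Since $\operatorname{Var}Z\le1$, we have $\tilde s\in[-1,1]$ with probability at least $\mathbb P(0\le N(0,1)\le1)>1/3$. Condition on $(\tilde s,w_j)$ and suppose $\tilde s\in[-1,0]$. The case $\tilde s\in[0,1]$ is symmetric, with $-B$ in place of $B$.

For $a\in\{0,\pi\}$, let
$$E_a=\{-0.1\le B\le4\text{ on }[0,1],\ \ |B(1)-a|\le0.1\}.$$
Both events have probability at least some absolute constant $p_0>0$.

A walk projected only at $-1$ equals the unprojected walk plus the largest undershoot of $-1$ so far. On $E_a$, this correction is at most $0.22\delta$ during steps $j,\dots,k$. The corrected walk stays below $4.34\delta<1$, so the projection at $1$ is inactive. It follows that $|s_k-\tilde s-a\delta|\le0.44\delta$.

Hence $h(s_k)$ is within $0.44$ of $h(\tilde s)$ on $E_0$, and within $0.44$ of $-h(\tilde s)$ on $E_\pi$. One of the two points $\pm h(\tilde s)$ is at distance at least $1$ from $w_j$. On the corresponding event, (5) gives
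$$\|w_k-h(s_k)\|\ge1-0.44-0.02>\tfrac12.$$
By (4), $\mathbb E\,\mathrm{Gap}(x_k)\ge p_0\delta^2/24=(p_0/600)\,n^{-1/3}$. ∎

### A.2 Proof of Proposition 1

Let $a=4C\sigma/\sqrt n$, $f^1(x)=-ax$ and $f^2_\pm(x)=\pm ax$. Add independent $N(0,\sigma^2)$ noise to the second gradient only. Let $E$ be the event that the output is at least $D/2$.

For the minus sign, $\mathrm{Gap}(x)=a(D-x)$, so Markov's inequality gives $\mathbb P_-(E)\ge1/2$. The likelihood ratio of the $n$ observations satisfies
$$\mathbb E_+[(d\mathbb P_-/d\mathbb P_+)^2]=e^{4na^2/\sigma^2}=e^{64C^2}.$$
Cauchy–Schwarz yields $\mathbb P_+(E)\ge e^{-64C^2}/4$. On $E$, the objective $f^2_+$ has increased by at least $aD/2$. ∎

## B Missing Proofs for the Convergence of CC-MOGM

### B.1 Lemmas Needed for Theorems 2–4

Write $J_k=\nabla F(y_k)$ and
$$u_k=z_{k-1}-x_{k-1},\qquad d_k=z_k-z_{k-1},\qquad v_k=u_k+d_k,\qquad r_k=\|\lambda_k-c_k\|_1.$$
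The algorithm gives $u_1=0$, $\|\lambda_k-\lambda_{k-1}\|_1\le r_k+2\beta_k$, and
$$x_k-x_{k-1}=\tau_kv_k,\quad y_k-x_{k-1}=\tau_ku_k,\quad x_k-y_k=\tau_kd_k,\quad z_k-x_k=u_{k+1}=(1-\tau_k)v_k.$$

**Lemma 1.** *For $\mu,\lambda,\lambda'\in S_m$, $\tau\in[0,1]$ and $\beta\in[0,\frac12]$:*

*(a) $\frac14\|\mu-\lambda\|_1^2\le V(\mu,\lambda)\le\log(m+1)$.*

*(b) $V((1-\tau)\mu+\tau\lambda,\lambda)\le(1-\tau)V(\mu,\lambda)$.*

*(c) $V(\mu,(1-\beta)\lambda+\beta\lambda')\le V(\mu,\lambda)+3\beta$.*

*Proof.* The function $V$ is twice the relative entropy between $(\mu+\mathbf 1/m)/2$ and $(\lambda+\mathbf 1/m)/2$. Pinsker's inequality gives the lower bound in (a). By joint convexity, the maximum of $V$ is attained at a pair of distinct vertices, where it equals $\log(m+1)$.

Part (b) follows from convexity and $V(\lambda,\lambda)=0$. In (c), each denominator is at least $1-\beta$ times its former value. Thus $V$ grows by at most $-2\log(1-\beta)\le3\beta$. ∎

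**Lemma 2.** *For all $z\in\mathcal K$ and $\mu\in S_m$,*
$$\langle G_k\lambda_k,z_k-z\rangle\le\frac{\|z-z_{k-1}\|^2-\|z-z_k\|^2-\|d_k\|^2}{2\eta_k},\tag{6}$$
$$\langle G_k(\mu-\lambda_k),v_k\rangle\le\rho_k\Big(V(\mu,\lambda_{k-1})-V(\mu,\lambda_k)+3\beta_k-\frac{r_k^2}4\Big).\tag{7}$$

*Proof.* Optimality of $z_k$ gives $\langle G_k\lambda_k+d_k/\eta_k,z-z_k\rangle\ge0$, which is (6).

On $S_m$, $V$ is the Bregman divergence of $\omega(\lambda)=\sum_i(\lambda^i+1/m)\log(\lambda^i+1/m)$. Optimality of $\lambda_k$ bounds the left side of (7) by
$$\rho_k\langle\nabla\omega(\lambda_k)-\nabla\omega(c_k),\mu-\lambda_k\rangle=\rho_k\big(V(\mu,c_k)-V(\mu,\lambda_k)-V(\lambda_k,c_k)\big).$$
Now apply Lemma 1(a) and (c). ∎

Set $\ell=0$ under Assumption 2. In the setting of Theorem 4, set $\ell=L$ and $M=0$. Let $R_k=\frac{L\tau_k}2\|d_k\|^2+M\|d_k\|$. Expanding both $f^i(x_k)$ and $f^i(x)$ around $y_k$ gives
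$$f^i(x_k)-f^i(x)\le\langle\nabla f^i(y_k),x_k-x\rangle+\tau_kR_k+\tfrac\ell2\|x-y_k\|^2\qquad(x\in\mathcal K).\tag{8}$$
In both settings $L\tau_k\eta_k\le1/2$, so Young's inequality gives
$$R_k+|\Xi_k|\,\|d_k\|-\frac{\|d_k\|^2}{2\eta_k}\le\eta_k(M+|\Xi_k|)^2.\tag{9}$$

The next lemma extends the energy inequality of [15] to noisy gradients and proximal weights.

**Lemma 3.** *For every $\mu\in S_m$,*
$$\begin{aligned}\mu^\top(F(x_k)-F(x_{k-1}))\le{}&\frac{\tau_k}{2\eta_k}(\|u_k\|^2-\|v_k\|^2)+\frac{\ell\tau_k^2}2\|u_k\|^2-\tau_k\langle\Xi_k\mu,u_k\rangle\\&+\tau_k\rho_k\Big(V(\mu,\lambda_{k-1})-V(\mu,\lambda_k)+3\beta_k-\frac{r_k^2}4\Big)+\tau_k\eta_k(M+|\Xi_k|)^2.\end{aligned}$$

*Proof.* By (8) with $x=x_{k-1}$, the left side is at most $\tau_k(\langle J_k\mu,v_k\rangle+R_k)+\ell\tau_k^2\|u_k\|^2/2$. Decompose
$$\langle J_k\mu,v_k\rangle=\langle G_k\lambda_k,v_k\rangle+\langle G_k(\mu-\lambda_k),v_k\rangle-\langle\Xi_k\mu,u_k\rangle-\langle\Xi_k\mu,d_k\rangle.$$
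Apply (6) with $z=x_{k-1}$ to the first term and (7) to the second. Bound the last term by $|\Xi_k|\|d_k\|$ and use (9). ∎

We also use the Dubins–Savage inequality [22]. If $Y_k$ are real martingale differences with finite conditional variances $W_k$, then for all $a,b>0$,
$$\mathbb P\Big(\exists l:\ \sum_{k\le l}Y_k\ge a+b\sum_{k\le l}W_k\Big)\le\frac1{1+ab}.$$

**Lemma 4.** *Let $X_k\in\mathbb R^m$ be square-integrable martingale differences, let $q_k=\mathbb E[\|X_k\|_\infty^2\mid\mathcal F_{k-1}]$, and let $\theta>0$. With probability at least $1-p/2$, for all $l$,*
$$\max_i\sum_{k\le l}X_k^i\le\theta\Big(\log m+\frac4p\Big)+\frac1\theta\sum_{k\le l}q_k.$$

*Proof.* The function $\Psi(S)=\theta\log\sum_ie^{S^i/\theta}$ dominates $\max_iS^i$ and has $\Psi(0)=\theta\log m$. It is $1$-Lipschitz and $(1/\theta)$-smooth for $\|\cdot\|_\infty$.

Therefore the $k$th increment of $\Psi(\sum_{t\le k}X_t)$ has conditional mean at most $q_k/(2\theta)$ and conditional variance at most $q_k$. Apply the Dubins–Savage inequality to the centered increments, with $a=4\theta/p$ and $b=1/(2\theta)$. ∎

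### B.2 Proof of Theorem 2 (Convex Convergence)

**One step.** For $z\in\mathcal K$, let $\Gamma_k(z)=\bar\lambda_k^\top(F(x_k)-F(z))$. The definition of $\bar\lambda_k$ gives
$$\Gamma_k(z)-(1-\tau_k)\Gamma_{k-1}(z)=(1-\tau_k)\bar\lambda_{k-1}^\top(F(x_k)-F(x_{k-1}))+\tau_k\lambda_k^\top(F(x_k)-F(z)).$$
Apply (8) with $x=x_{k-1}$ and with $x=z$. The right side is then at most $\tau_k(\mathcal B_k(J_k)+R_k)$, where $\mathcal B_k$ is the linear functional
$$\begin{aligned}\mathcal B_k(P)&=(1-\tau_k)\langle P\bar\lambda_{k-1},v_k\rangle+\langle P\lambda_k,x_k-z\rangle\\&=\langle P\lambda_k,z_k-z\rangle+(1-\tau_k)\langle P(\bar\lambda_{k-1}-\lambda_k),v_k\rangle.\end{aligned}$$
The two forms agree because $x_k=z_k-(1-\tau_k)v_k$. We bound the two parts of $\mathcal B_k(J_k)=\mathcal B_k(G_k)-\mathcal B_k(\Xi_k)$ separately.

Put $V_k=V(\bar\lambda_k,\lambda_k)$. Lemma 1(b) gives $V_k\le(1-\tau_k)V(\bar\lambda_{k-1},\lambda_k)$. Using the second form of $\mathcal B_k$, together with (6) and with (7) at $\mu=\bar\lambda_{k-1}$, we obtain
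$$\mathcal B_k(G_k)\le\frac{\|z-z_{k-1}\|^2-\|z-z_k\|^2-\|d_k\|^2}{2\eta_k}+\rho_k\big((1-\tau_k)V_{k-1}-V_k\big)+3\rho_k\beta_k-\frac{(1-\tau_k)\rho_kr_k^2}4.$$

For the noise, use the first form. Replace $\lambda_k$ by $\lambda_{k-1}$, at a cost of at most $D|\Xi_k|\|\lambda_k-\lambda_{k-1}\|_1$. Then substitute $v_k=u_k+d_k$ and $x_k=y_k+\tau_kd_k$. This yields
$$-\mathcal B_k(\Xi_k)\le\zeta_k(z)+|\Xi_k|\,\|d_k\|+D|\Xi_k|\,\|\lambda_k-\lambda_{k-1}\|_1,$$
where
$$\zeta_k(z)=\langle\Xi_k\lambda_{k-1},z-y_k\rangle-(1-\tau_k)\langle\Xi_k\bar\lambda_{k-1},u_k\rangle.$$

Let $A_k=k(k+1)/2$, so that $\tau_kA_k=k$ and $(1-\tau_k)A_k=A_{k-1}$. Combining these bounds with (9) and multiplying by $A_k$ gives
$$\begin{aligned}A_k\Gamma_k(z)-A_{k-1}\Gamma_{k-1}(z)\le{}&\frac k{2\eta_k}\big(\|z-z_{k-1}\|^2-\|z-z_k\|^2\big)+\tau_k\rho_k(A_{k-1}V_{k-1}-A_kV_k)\\&+k\big[\eta_k(M+|\Xi_k|)^2+3\rho_k\beta_k+\chi_k+\zeta_k(z)\big],\end{aligned}\tag{10}$$
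where $\chi_k=D|\Xi_k|\|\lambda_k-\lambda_{k-1}\|_1-(1-\tau_k)\rho_kr_k^2/4$. This inequality holds pathwise for all $z$ simultaneously.

**The correlation term.** For $k\ge2$ we have $1-\tau_k\ge1/3$. Hence
$$\chi_k\le D|\Xi_k|(r_k+2\beta_k)-\frac{\rho_kr_k^2}{12}\le\frac{3D^2|\Xi_k|^2}{\rho_k}+2\beta_kD|\Xi_k|.$$
Also $\chi_1\le2D|\Xi_1|$. If $\sigma=0$, then $\chi_k\le0$ for every $k$.

**Summation.** Sum (10) over $k\le n$. Since $k/\eta_k$ is nondecreasing, the distance terms sum to at most $nD^2/(2\eta_n)$. Since $\tau_k\rho_k$ is nonincreasing and $A_0=0$, the terms involving $V_k$ sum to at most zero. Moreover,
$$\sup_{z\in\mathcal K}\sum_kk\zeta_k(z)\le\sum_kk\zeta_k(x_0)+D\Big\|\sum_kk\,\Xi_k\lambda_{k-1}\Big\|.$$
Both sums on the right are martingales, so the expectation of the right side is at most $\sigma D(\sum_kk^2)^{1/2}$.

This term and $\chi_1$ together contribute at most $4\sigma DA_n/\sqrt n$, because $(\sum_kk^2)^{1/2}\le2A_n/\sqrt n$ and $A_n\ge\sqrt n$. Take the supremum over $z$, then expectations, and divide by $A_n$. Finally, $\mathrm{Gap}(x_n)\le\sup_z\Gamma_n(z)$ by Definition 1. ∎

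### B.3 Proof of Theorem 3 (Common Descent)

We may assume that the stated bound is finite. Let $T_0=0$, and for $k\ge1$ let $T_k=\tau_k\|v_k\|^2/(2\eta_k)$. Then $0\le T_k\le\kappa_k$.

For $k\ge2$ we have $u_k=(1-\tau_{k-1})v_{k-1}$. Since $(1+2t)(1-t)^2\le1$ on $[0,1]$ and $\tau_k\le\tau_{k-1}$, it follows that $(1+2\tau_k)\|u_k\|^2\le\|v_{k-1}\|^2$. Because $\tau_k/\eta_k$ is nonincreasing,
$$\frac{\tau_k}{2\eta_k}\|u_k\|^2\le T_{k-1}-\frac{\tau_k^2}{\eta_k}\|u_k\|^2.$$
This also holds for $k=1$, where $u_1=0$.

Apply Lemma 3 with $\mu$ equal to the $i$th vertex, and sum over $j<k\le l$. By Lemma 1(a) and the monotonicity of $\tau_k\rho_k$, the divergence terms sum to at most $\tau_{j+1}\rho_{j+1}\log(m+1)$. With $X_k=-\tau_k\Xi_k^\top u_k$, we get
$$\begin{aligned}f^i(x_l)-f^i(x_j)\le{}&\kappa_j+\tau_{j+1}\rho_{j+1}\log(m+1)+\sum_{k=j+1}^l\Big(X_k^i-\frac{\tau_k^2\|u_k\|^2}{\eta_k}\Big)\\&+\sum_{k>j}\tau_k\big[\eta_k(M+|\Xi_k|)^2+3\rho_k\beta_k\big].\end{aligned}$$

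If $\sigma=0$, the first sum is nonpositive. Otherwise, apply Lemma 4 to $(X_k)_{k>j}$ with $\theta=\theta_j$. Here
$$\frac{q_k}{\theta_j}\le\frac{\sigma^2\tau_k^2\|u_k\|^2}{\theta_j}\le\frac{\tau_k^2\|u_k\|^2}{\eta_k}.$$
Thus, with probability at least $1-p/2$, the first sum is at most $\theta_j(\log m+4/p)$ for all $i$ and $l$.

By Markov's inequality, with probability at least $1-p/2$,
$$\sum_{k>j}\tau_k\eta_k(M+|\Xi_k|)^2\le\frac2p(M+\sigma)^2\sum_{k>j}\tau_k\eta_k.$$
A union bound completes the proof. ∎

### B.4 Proof of Corollary 1

By construction, $L\tau_k\eta_k\le1/2$. The sequences $k\tau_k$ and $N_k$ are nondecreasing, and $N_k^{3/2}/(k+1)^2$ is nonincreasing. The parameters are therefore admissible. For $j\ge N-1$ we have $N_j=j+1$, so
$$\kappa_j\le\frac{4LD^2}{j^2}+\frac{2(M+\sigma)D}{\sqrt j}.\tag{11}$$

**Part (a).** For $k\le n$ we have $k+1\le N_k\le n+1$. The four terms
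$$k\eta_k(M+\sigma)^2,\qquad\frac{3k\sigma^2D^2}{\rho_k},\qquad3k\rho_k\beta_k,\qquad2k\sigma D\beta_k$$
are at most $D\sqrt{n+1}$ times $(M+\sigma)/2$, $6\sigma$, $3\sigma/2$ and $3\sigma/2$, respectively. The last term of Theorem 2 is thus at most $(M+19\sigma)D/\sqrt n$. Adding $4\sigma D/\sqrt n$ and (11) with $j=n$ proves (a).

**Parts (b) and (c).** For every $j\ge0$,
$$\theta_j\le\frac{\sigma D}{2\sqrt{N_j}},\qquad\tau_{j+1}\rho_{j+1}\le\frac{\sigma D}{\sqrt{N_j}},\qquad\sum_{k>j}N_k^{-3/2}\le\frac3{\sqrt{N_j}}.$$
Also $\tau_k\eta_k(M+\sigma)^2\le(M+\sigma)DN_k^{-3/2}$ and $\tau_k\rho_k\beta_k\le\sigma DN_k^{-3/2}$. The bound in Theorem 3 is therefore at most
$$\kappa_j+\Big(2\sigma\log(m+1)+\frac{17(M+\sigma)}p\Big)\frac D{\sqrt{N_j}}.$$
For (b), use $\kappa_0=0$ and $N_0=N$. For (c), use (11). ∎

### B.5 Proof of Theorem 4 (Non-convex Convergence)

Smooth functions have gradients of at most linear growth, so all iterates have finite second moments by induction. For a random sequence $a$, write $\|a\|_*=(\sum_{k=1}^n\mathbb E\|a_k\|^2)^{1/2}$. Set $v_0=0$, $y_0=x_0$ and $Q=L\Delta/\tau+4n\tau\sigma^2$.

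**Energy bound.** Sum Lemma 3 with $\mu=\lambda_0$ and take expectations. We have $\tau/(2\eta_k)=L$, $\|u\|_*\le(1-\tau)\|v\|_*$ and $(1+\tau^2/2)(1-\tau)^2\le1-\tau$. Since $V(\lambda_0,\lambda_0)=0$,
$$L\tau\|v\|_*^2+\frac{\tau\sigma^2}{4L}\|r\|_*^2\le\Delta+\frac{7n\tau^2\sigma^2}{2L}.$$
In particular,
$$L\|v\|_*\le\sqrt Q,\qquad\sigma\|r\|_*\le2\sqrt Q.\tag{12}$$

**Tracking error.** We use a standard momentum error recursion, as in [23], with the averaged weights as the target. Since $\mathcal K=\mathbb R^d$, we have $v_k=(1-\tau)v_{k-1}-\frac\tau{2L}G_k\lambda_k$. The error $e_k=-2Lv_k-J_k\bar\lambda_k$ therefore satisfies
$$e_k=(1-\tau)e_{k-1}+(1-\tau)(J_{k-1}-J_k)\bar\lambda_{k-1}+\tau\psi_k+\tau(\Xi_k\lambda_k-\psi_k),$$
where $\psi_k=\mathbb E[\Xi_k\lambda_k\mid\mathcal F_{k-1}]$.

Unroll this recursion. Convolution with $((1-\tau)^t)_{t\ge0}$ increases $\|\cdot\|_*$ by a factor of at most $1/\tau$. The four contributions to $\|e\|_*$ are bounded as follows.

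1. Smoothness gives $\|e_0\|^2\le2L\Delta$, and $\sum_{k\ge1}(1-\tau)^{2k}\le1/(2\tau)$. The initial error contributes at most $\sqrt Q$.

2. We have $y_1=y_0$, and $y_k-y_{k-1}=\tau(v_{k-1}+u_k-u_{k-1})$ for $k\ge2$. The change of $J_k$ contributes at most $3L\|v\|_*\le3\sqrt Q$.

3. We have $\psi_k=\mathbb E[\Xi_k(\lambda_k-\lambda_{k-1})\mid\mathcal F_{k-1}]$. Conditional Cauchy–Schwarz, as in [4, Lemma 1], and (12) bound this contribution by $\|\psi\|_*\le\sigma(\|r\|_*+2\tau\sqrt n)\le3\sqrt Q$.

4. The terms $\Xi_k\lambda_k-\psi_k$ are martingale differences with second moments at most $\sigma^2$. By orthogonality, they contribute at most $\sigma\sqrt{n\tau}\le\sqrt Q/2$.

Hence $\|(J_k\bar\lambda_k)_k\|_*\le2L\|v\|_*+\|e\|_*\le10\sqrt Q$. Since $\mathrm{Crit}(y_k)\le\|J_k\bar\lambda_k\|$, squaring and dividing by $n$ proves the theorem. ∎
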